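# What it takes to beat Fourier sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $q$ quantum queries, Fourier sampling and its variants learn every $n$-bit Boolean function with advantage $\Omega(\sqrt{q/2^n})$. Arunachalam, Grilo, Gur, Oliveira and Sundaram (FOCS 2021) showed that improving on this learner, like improving on brute force, yields circuit lower bounds. We determine what a *polynomial-time* improvement amounts to. Fourier sampling can be beaten by a constant factor on every samplable distribution of circuits if and only if, for every $\varepsilon>0$, every efficient function can be inverted in quantum polynomial time with probability $2^{-n^\varepsilon}$. In that case the advantage can be raised to $2^{-n^\varepsilon}$, still in polynomial time. The classical analogue of this equivalence is false relative to an oracle.

Our main tool is a pseudorandom generator from any one-way function with a uniform quantum reduction that runs the distinguisher once forwards and once backwards. It turns distinguishing gap $\delta$ into inversion probability $\delta^2/\mathrm{poly}(n)$, using polar codes in place of the hardcore lemma. We also prove a worst-case speedup theorem for restricted circuit classes. Finally, assuming local pseudorandom generators, we show that Fourier sampling cannot be beaten for $\mathsf{AC}^0[\oplus]$ in time polynomial in the circuit size, although brute force can be beaten for this class.

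## 1 Introduction

Two quantum learners work for every concept class. One reads the whole truth table and makes no error. The other samples from the Fourier spectrum of the target, runs in polynomial time, and has advantage about $2^{-n/2}$ over random guessing. Arunachalam, Grilo, Gur, Oliveira and Sundaram [AGG+21] proved that a slight improvement over either one, for polynomial-size circuits from a class $\mathfrak C$, implies $\mathsf{BQE}\not\subseteq\mathfrak C[n^k]$ for every $k$.

The first kind of improvement is well understood. For classical learners and typical classes, Oliveira and Santhanam [OS17] showed that time $2^n/n^{\omega(1)}$ can be sped up to time $2^{n^\varepsilon}$. They also showed that, non-uniformly, such learners exist exactly when the class lacks exponentially secure pseudorandom functions.

The second kind has so far been handled by reducing it to a natural property. One estimates the learner's advantage, which takes exponential time and discards the fact that the learner was efficient. We therefore ask:

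> *Is beating Fourier sampling the same task as beating brute force? If not, what is it equivalent to?*

**Main result (Informal).** *Polynomial-time quantum learners can beat Fourier sampling on all samplable distributions of circuits if and only if all efficient functions can be inverted in quantum polynomial time with probability $2^{-n^\varepsilon}$, for every $\varepsilon>0$.*

The cryptographic condition places no restriction on superpolynomial-time adversaries, so it is compatible with very large savings over brute force. We give evidence that the two tasks already differ for $\mathsf{AC}^0[\oplus]$.

### 1.1 Main results

**Quantum learning.** We use the model of [AGG+21]. A learner makes $q$ quantum membership queries to $f\colon\{0,1\}^n\to\{\pm1\}$ and outputs the description of a classical or quantum circuit $h$. Its advantage is
$$\mathsf{adv}=\Pr_{x,h}[h(x)=f(x)]-1/2,$$
where $x$ is uniform. This is a random variable depending on $f$ and on the learner's output. QPT stands for uniform quantum polynomial time.

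Advantage $\Omega(\sqrt{q/2^n})$ is achievable on every function in time $q\cdot\mathrm{poly}(n)$ [Oli26]. On a uniformly random function, $\mathbb E[\mathsf{adv}^2]\le(q+1)/2^n$ (Appendix A). We say that a learner **beats Fourier sampling** on a function, or on a distribution of functions, if
$$\mathbb E[\mathsf{adv}^2]\ \ge\ 2(q+1)/2^n .$$
This is a weak requirement. The learners in the main theorem of [AGG+21] achieve advantage $\gamma$ with probability $1/100$ in time $O(\gamma^22^n/n)$, so they satisfy it for large $n$.

An ensemble $\mathcal F=\{\mathcal F_n\}$ is *samplable* if a polynomial-time algorithm maps $1^n$ and uniform random bits to an $n$-input Boolean circuit distributed as $\mathcal F_n$.

**One-way functions.** Let $g=\{g_n\}$ be a family of functions on $\mathrm{poly}(n)$ bits, computable in classical polynomial time. We call $g$ a **sharp one-way function** if there is $\varepsilon>0$ such that every QPT algorithm inverts $g_n$ on a random input with probability at most $2^{-n^\varepsilon}$, for all large $n$. This notion lies between polynomial and subexponential one-wayness.

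**Theorem 1 (Characterization).** *The following are equivalent.*

1. *Sharp one-way functions do not exist.*
2. *For every samplable $\mathcal F$, some QPT learner beats Fourier sampling on $\mathcal F_n$ for infinitely many $n$.*
3. *For every samplable $\mathcal F$ and $\varepsilon>0$, some classical polynomial-time learner, given only uniform random examples, outputs a quantum hypothesis with $\Pr[\mathsf{adv}\ge2^{-n^\varepsilon}]\ge1-1/n$, for infinitely many $n$.*
4. *For every samplable $\mathcal F$ and $\varepsilon>0$, some QPT learner, given only uniform classical examples, outputs with probability at least $2^{-n^\varepsilon}$ a classical circuit of error at most $1/n$, for infinitely many $n$.*

Thus either the generic advantage is optimal up to a constant factor on some samplable ensemble, or it is exponentially far from optimal on all of them.

The proof rests on a form of the Håstad–Impagliazzo–Levin–Luby theorem [HILL99] whose running time does not depend on the quality of the distinguisher. The *gap* of a $\pm1$-valued circuit $D$ against a generator $G$ is $|\mathbb E\,D(G(\mathcal U))-\mathbb E\,D(\mathcal U)|$, where $\mathcal U$ denotes a uniform string.

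**Theorem 2 (A generator with a two-call reduction).** *For every polynomial-time $g$ there are a classical polynomial-time generator $G_n\colon\{0,1\}^{s(n)}\to\{0,1\}^{2s(n)}$, with $s(n)\le\mathrm{poly}(n)$, and a QPT oracle algorithm $\mathsf{Inv}$ with the following property. For large $n$, let $D$ be any quantum circuit with gap $\delta\ge2^{-n}$ against $G_n$. Then $\mathsf{Inv}$ uses one call to $D$ and one call to $D^\dagger$, and inverts $g_n$ with probability at least $\delta^2/\mathrm{poly}(n)$. The polynomial depends only on $g$.*

Our proofs of Theorems 1 and 2 relativize. The classical version of Theorem 1 has no relativizing proof, even for learners with far larger advantage.

**Theorem 3 (The classical analogue fails).** *Relative to some oracle, both of the following hold.*

* *There is a polynomial-time permutation that classical polynomial-size circuits invert with probability at most $\mathrm{poly}(n)/2^n$.*
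* *For each $k$, a classical polynomial-time algorithm learns all oracle circuits of size $n^k$ from uniform random examples, with advantage $n^{-O(\log n)}$ and confidence $1-2^{-n}$.*

**Restricted classes.** Write $\mathfrak C_k$ for the $\mathfrak C$-circuits of size $n^k$. In constant-depth classes, $k$ also bounds the depth and any moduli. Call $\mathfrak C$ *closed* if for all $k,c$ there is $k'$ such that the following holds for large $m$. Every $m$-input circuit of depth $c$, with size and fan-in at most $m^c$, built from AND, OR, NOT, XOR and $\mathfrak C_k$ gates, computes a function in $\mathfrak C_{k'}$. Examples are $\mathsf{AC}^0[\oplus]$, $\mathsf{ACC}^0$, $\mathsf{TC}^0$, formulas and general circuits.

**Theorem 4 (Worst-case speedup).** *For a closed class $\mathfrak C$, the following are equivalent.*

1. *For every $k$, some QPT learner beats Fourier sampling on every $f\in\mathfrak C_k$, for all large $n$.*
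2. *For every $k$ and $\varepsilon>0$, some classical polynomial-time learner with non-adaptive membership queries outputs a quantum hypothesis with $\mathbb E[\mathsf{adv}]\ge2^{-n^\varepsilon}$ on every $f\in\mathfrak C_k$, for all large $n$.*

The class $\mathsf{AC}^0[\oplus]$ is classically learnable with small error in quasi-polynomial time [CIKK16]. The next result therefore separates the two regimes of [AGG+21]. Its assumption is a post-quantum form of the existence of polynomial-stretch generators in $\mathsf{NC}^0$ [Gol00, JLS21].

**Theorem 5 (Separation of the two regimes).** *Suppose there are constants $\Delta,\varepsilon>0$ and maps $H_\lambda\colon\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$, each output bit depending on at most $\Delta$ inputs, against which polynomial-size quantum circuits have gap at most $2^{-\lambda^\varepsilon}$ for large $\lambda$. Then for every $c$ there is $k$ such that, for large $n$, no quantum learner running in time $n^{ck}$ beats Fourier sampling on all depth-5 $\mathsf{AC}^0[\oplus]$ circuits of size $n^k$.*

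### 1.2 Techniques

#### 1.2.1 The classical route and its obstacles

A learner that beats Fourier sampling distinguishes its targets from random functions with gap about $2^{-n}$. We would like to apply it to a pseudorandom function built from $g$ and obtain an inverter. We can afford to lose factors of $2^n$ in probability, but we cannot afford to estimate the gap.

Uniform proofs of [HILL99] spend time $\mathrm{poly}(1/\delta)$ in two places. The first is the Goldreich–Levin algorithm. Here we use the quantum decoder of Adcock and Cleve [AC02], omitting its amplitude amplification.

The second arises because a general one-way function only gives a bit $B$ that is unpredictable on an event $S$ that we cannot efficiently recognize. A hybrid argument over many copies must know which copies lie in $S$. Non-uniform reductions receive this information as advice. Uniform reductions use the distinguisher to learn a substitute for $S$, for example through the hardcore lemma [Hol06], and this requires estimation.

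#### 1.2.2 Polarization in place of the hardcore lemma

Take two copies $B',B''$. Their XOR is unpredictable on $S'\vee S''$. Given the XOR, the bit $B''$ is unpredictable on $S'\wedge S''$. We prove both facts by exact identities in which the unknown indicator of the other copy appears only as a weight in $[-1,1]$. The reduction never has to compute this weight, because the quantum decoder succeeds with the *square* of a correlation and squares do not cancel.

Iterating this step is Arıkan's polarization of the erasure channel [Arı09]. After $O(\log n)$ rounds, almost all of the hardness sits in explicitly known positions. Each round loses a factor of two in correlation and adds no calls to the distinguisher.

#### 1.2.3 Restricted classes

The speedup of [OS17] uses a Nisan–Wigderson generator whose output is the whole truth table given to the learner. That is too long for a polynomial-time reduction. We instead expand a table of polynomial length into a truth table using an unbalanced expander. A random table then looks perfectly random to the learner, while the number of lookups per input does not depend on the learner's running time. This gives Theorems 4 and 5.

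### 1.3 Directions and open problems

Theorem 1 gives high confidence for samplable targets. Theorem 4 handles every target, but bounds only the expected advantage.

**Question 1.** Does the worst-case speedup hold with constant confidence, or with classical hypotheses?

Theorem 5 rules out time polynomial in the circuit size. It leaves open exponents that grow quickly with $k$.

**Question 2.** Under a standard assumption, is there a single $k$ such that no QPT learner beats Fourier sampling on $\mathsf{AC}^0[\oplus]_k$?

### 1.4 Related work

Polynomial-time learning with advantage above $2^{-n/2}$ was proposed as a route to lower bounds in [AGG+21]. Oliveira [Oli26] also asks whether such learners exist. He gives the generic learner mentioned above and proves lower bounds for *classical* learners at this scale. Under subexponentially secure one-way functions, hardness for quantum learners follows from known constructions [HILL99, GGM86, Zha12b]. Theorem 1 identifies an assumption that is both necessary and sufficient. Its counterpart for inverse-polynomial advantage is due to Impagliazzo and Levin [IL90] and Blum, Furst, Kearns and Lipton [BFKL93].

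The closest predecessor of Theorem 2 is [AC02], which treats hard-core predicates of permutations. The outer structure of our generator follows [HILL99] as presented by Holenstein [Hol06]. The reductions in later constructions [HRV13, VZ12, MP23] also take time polynomial in $1/\delta$. To our knowledge, no earlier uniform reduction for general one-way functions makes a number of calls independent of $\delta$. The new ingredient is the use of polarization through Lemma 4.6. The estimate on the speed of polarization is standard (see [GX15]).

A loss in running time is known to be unavoidable for certain classical black-box reductions [AC02, Lu09]. Theorem 3 is a version of this phenomenon for learning, relative to a single oracle.

Section 6 combines Siegel's hashing method [Sie04], the expanders of [GUV09], and learning by Nisan–Wigderson reconstruction [NW94, CIKK16]. Related low-depth pseudorandom functions appear in [AR16, YS16].

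**Organization.** Section 2 collects preliminaries. Section 3 derives Theorem 1 from Theorem 2. Section 4 develops the tools for Theorem 2, which is proved in Section 5. Section 6 proves Theorems 4 and 5, and Section 7 proves Theorem 3.

## 2 Preliminaries

### 2.1 Basic definitions and notation

Logarithms are in base two, and $\mathrm H$ denotes Shannon entropy. We identify a bit $b$ with the sign $(-1)^b$ when convenient. For a circuit $P$ with output $\pm1$, let $\bar P(y)$ be its expected output on $y$. Measurements are deferred, so quantum circuits can be run backwards. A malformed hypothesis is read as the constant $1$.

When a reduction chooses uniformly from a set, it rounds the size of the set up to a power of two and gives up on the extra outcomes. We suppress the resulting constant factors.

### 2.2 Useful results

**Lemma 2.1 ([Zha12a]).** *A quantum algorithm making $Q$ queries has the same output distribution on a $2Q$-wise independent function as on a uniformly random function.*

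**Lemma 2.2 (Hashing independent copies).** *Let $U,U'$ be fixed-length strings determined by a uniform $w$-bit string, and let $(U^t,U'^t)$ consist of $t$ independent copies. Let $\eta>0$, and suppose that $k=0$ or $k\le t(\mathrm H(U\mid U')-\eta)$. For a uniform binary matrix $K$ with $k$ rows, $(U'^t,K,KU^t)$ is within statistical distance $e^{-t\eta^2/(2w^2)}+2^{-\eta t/4}$ of $(U'^t,K,\mathcal U)$.*

*Proof.* The variable $-\log\Pr[U\mid U']$ lies in $[0,w]$. By Hoeffding's inequality, the conditional probability of $U^t$ is at most $2^{-t(\mathrm H(U\mid U')-\eta/2)}$, except with probability $e^{-t\eta^2/(2w^2)}$. Apply the leftover hash lemma [HILL99] to the remaining mass. ∎

**Lemma 2.3 (Yao's hybrid argument).** *Let $Z$ and signs $b_1,\dots,b_L$ be jointly distributed, and let $\beta_1,\dots,\beta_L$ be independent uniform signs. For every $\pm1$-valued circuit $D$,*
$$\mathbb E\,D(Z,b)-\mathbb E\,D(Z,\beta)=\sum_{i=1}^L\mathbb E\big[b_i\,\beta_i\,D(Z,b_1,\dots,b_{i-1},\beta_i,\dots,\beta_L)\big].$$

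*Proof.* The $i$-th term equals the change in the mean of $D$ when $\beta_i$ is replaced by $b_i$. The sum telescopes. ∎

### 2.3 From learners to tests

Given a $q$-query learner, define $\mathsf{Test}^f$ as follows. Run the learner to obtain $h$. Choose independent uniform $x,x'$, run $h$ on each, and output $h(x)f(x)h(x')f(x')$. The test makes $q+2$ queries and has mean $4\,\mathbb E[\mathsf{adv}^2]$. Lemma A.1 therefore gives the following.

**Lemma 2.4.** *If the learner beats Fourier sampling on $\mathcal F_n$, then the mean of $\mathsf{Test}^f$ for $f\sim\mathcal F_n$ exceeds its mean for uniformly random $f$ by at least $4\cdot2^{-n}$.*

## 3 Learners and inverters: a modular proof of Theorem 1

In this section we assume Theorem 2.

### 3.1 Inverters from learners

**Lemma 3.1.** *If a sharp one-way function exists, there is a samplable ensemble on which every QPT learner beats Fourier sampling for only finitely many $n$.*

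*Proof.* Let $g$ be sharp with exponent $\varepsilon\le1$, let $G$ be given by Theorem 2, and put $N=n^{\lceil2/\varepsilon\rceil}$. We use the tree construction of [GGM86].

Number the nodes of the complete binary tree of depth $n$ so that the root is $1$ and the children of $v$ are $2v$ and $2v+1$. For $0\le j<2^n$, define a random function $\mathcal H_j$ as follows. Nodes $1,\dots,2j+1$ receive independent uniform labels of length $s(N)$. Every other pair of siblings receives the two halves of $G_N$ applied to their parent's label. The value at $x$ is the first bit of the label of leaf $x$. Then $\mathcal F_n=\mathcal H_0$ is samplable, and $\mathcal H_{2^n-1}$ is uniformly random.

Suppose a QPT learner beats Fourier sampling on $\mathcal F_n$. Define a distinguisher $D$ against $G_N$. It picks $j\in\{1,\dots,2^n-1\}$ uniformly and uses its input as the labels of $2j$ and $2j+1$. It takes the labels of nodes numbered less than $2j$ from a $4(q+2)$-wise independent function, derives the remaining labels with $G_N$, and runs $\mathsf{Test}$.

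To answer a query, $D$ finds the last node numbered at most $2j+1$ on the path to the leaf. It reads that label, applies $G_N$ at most $n$ times, and uncomputes. Hence $D$ is QPT and makes at most $2(q+2)$ queries to the label function. By Lemma 2.1, we may treat those labels as fully independent.

On a uniform input, $D$ simulates $\mathcal H_j$. On an output of $G_N$ it simulates $\mathcal H_{j-1}$, since there the label of $j$ is uniform and is used only to label its children. Telescoping and Lemma 2.4 show that $D$ has gap at least $2^{-2n}\ge2^{-N}$.

By Theorem 2, a QPT algorithm inverts $g_N$ with probability at least $2^{-4n}/\mathrm{poly}(n)$. For large $n$ this exceeds $2^{-n^2}\ge2^{-N^\varepsilon}$, which can happen only finitely often. ∎

### 3.2 Learners from inverters

**Lemma 3.2.** *If sharp one-way functions do not exist, then Items 3 and 4 of Theorem 1 hold.*

*Proof.* We may assume $\varepsilon<1$. Let $f_\rho$ be the circuit sampled from coins $\rho\in\{0,1\}^r$, let $K=n(r+n)$, and define
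$$g_n(\rho,x_1,\dots,x_K)=(x_i,f_\rho(x_i))_{i\le K}.$$
Except with probability $2^r(1-1/n)^K\le2^{-n}$, every $f_{\rho'}$ consistent with the sample has error at most $1/n$.

Let $u=2n^2$. The $u$-fold direct product of $g$ is not sharp. So some QPT algorithm $A$ inverts it with probability $\delta>2^{-n^{\varepsilon/2}}$ for infinitely many $n$. Fix a large such $n$.

Following Yao's amplification argument, let $A'(y)$ place $y$ in a random coordinate, sample the other coordinates, run $A$, and check the proposed preimage of $y$. Let $\pi(y)$ be its success probability, and call $y$ *bad* if $\pi(y)<\delta/(2u)$. Then
$$\Pr[A\text{ succeeds and some coordinate is bad}]\le u\,\mathbb E[\pi(y)\mathbf 1_{y\text{ bad}}]\le\delta/2.$$
Consequently $(1-\Pr[y\text{ bad}])^u\ge\delta/2\ge2^{-n}$, and so $\Pr[y\text{ bad}]\le1/(2n)$.

With probability at least $1-1/n$, the learner's sample $y$ is therefore not bad and all consistent $f_{\rho'}$ are accurate. For Item 3, the learner outputs the following quantum circuit: on input $x$, run $A'(y)$, return $f_{\rho'}(x)$ if consistent coins $\rho'$ are found, and otherwise return a uniform sign. The run of $A'$ does not depend on $x$, so the advantage is at least $\frac{\delta}{2u}(\frac12-\frac1n)\ge2^{-n^\varepsilon}$.

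For Item 4, the learner runs $A'(y)$ itself and outputs $f_{\rho'}$. It succeeds with probability at least $(1-\frac1n)\frac{\delta}{2u}\ge2^{-n^\varepsilon}$. ∎

### 3.3 The equivalence

*Proof of Theorem 1.* Lemma 3.1 gives $2\Rightarrow1$. Lemma 3.2 gives $1\Rightarrow3$ and $1\Rightarrow4$. With $\varepsilon=1/2$, either of Items 3 and 4 gives $\mathbb E[\mathsf{adv}^2]\ge2^{-O(\sqrt n)}$ using polynomially many examples, each of which costs one query. This implies Item 2. ∎

## 4 Technical tools

Throughout Sections 4 and 5, fix $n$, write $g=g_n$, and let $a$ be its input length.

### 4.1 A bit that is hard on a hidden event

This construction is from [HILL99]. Let $J$ be the least power of two with $J\ge a+8$. Let $W=(X,I,M,R)$ be uniform, where
$$X,R\in\{0,1\}^a,\qquad I\in\{0,\dots,J-1\},\qquad M\in\mathbb F_2^{J\times a}.$$
Let $w$ be the bit length of $W$, and let $M_I$ consist of the first $I$ rows of $M$. Put $d=\lfloor\log|g^{-1}(g(X))|\rfloor$ and define
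$$V=(g(X),I,M,M_IX),\qquad Y=(V,R),\qquad B=\langle R,X\rangle,\qquad S=\mathbf 1[I\le d+7].$$
We pad $Y$ to a fixed length. Both $Y$ and $B$ are efficiently computable from $W$, but $S$ need not be. Let $p=\mathbb E[S]$ and $\eta=1/(2J)$.

**Lemma 4.1.** $p\ge \mathrm H(B\mid Y)+10\eta$.

*Proof.* We have $p=(\mathbb E[d]+8)/J$. If $V$ determines $X$, then $Y$ determines $B$. Given $X$ and $I$, the probability that another preimage of $g(X)$ has the same hash value is at most $\min\{1,2^{d+1-I}\}$. These bounds sum over $I$ to at most $d+3$. Hence $\mathrm H(B\mid Y)\le(\mathbb E[d]+3)/J$. ∎

**Lemma 4.2.** *Let $P$ be a quantum circuit with output $\pm1$. With one call to each of $P$ and $P^\dagger$, one can invert $g$ with probability at least*
$$2^{-7}\big(\mathbb E[S(-1)^B\bar P(Y)]\big)^2.$$

*Proof.* On input $y$, choose $I$, $M$ and $u\in\{0,1\}^I$ uniformly, and set $v=(y,I,M,u)$. Now run the decoder of [AC02]. Prepare the uniform superposition over $r\in\{0,1\}^a$, run $P$ on a copy of $(v,r)$, apply a Pauli $Z$ to the output qubit, and undo the computation. Then measure the $r$ register in the Hadamard basis.

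The amplitude of outcome $x$ together with an all-zero workspace is
$$\alpha(v,x)=\mathbb E_r[(-1)^{\langle r,x\rangle}\bar P(v,r)].$$
For each preimage $x$ of $y$, count only the guess $u=M_Ix$. The success probability is then at least
$$\mathbb E\big[\,|g^{-1}(g(X))|\,2^{-I}\alpha(V,X)^2\big]\ \ge\ 2^{-7}\,\mathbb E[S\,\alpha(V,X)^2]\ \ge\ 2^{-7}\big(\mathbb E[S\,\alpha(V,X)]\big)^2 .$$
Since $S$ does not depend on $R$, the last expectation is $\mathbb E[S(-1)^B\bar P(Y)]$. ∎

### 4.2 Polarizing the hidden event

**Definition 4.3.** For a binary string $\sigma$, define $(Y_\sigma,B_\sigma,S_\sigma)$ from $2^{|\sigma|}$ independent copies of $W$. For the empty string it is $(Y,B,S)$. If $(Y',B',S')$ and $(Y'',B'',S'')$ are the triples for $\sigma$ on the first and second halves of the copies, set
$$\begin{aligned}
Y_{\sigma0}&=(Y',Y''), & B_{\sigma0}&=B'\oplus B'', & S_{\sigma0}&=S'\vee S'',\\
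Y_{\sigma1}&=(Y',Y'',B'\oplus B''), & B_{\sigma1}&=B'', & S_{\sigma1}&=S'\wedge S''.
\end{aligned}$$

**Lemma 4.4.** *From $Y_\sigma$ one can efficiently compute all $2^{|\sigma|}$ copies of $Y$, and every $B_\tau$ with $|\tau|=|\sigma|$ and $\tau$ lexicographically before $\sigma$.*

*Proof.* We use induction on the length. If $\tau<\sigma$, then $(Y',Y'')$ gives $B'_\tau$ and $B''_\tau$, and hence $B_{\tau0}$ and $B_{\tau1}$. The only other bit needed is $B_{\sigma0}$, which is part of $Y_{\sigma1}$. ∎

For $z\in[0,1]$, define $Z_\sigma(z)$ by starting from $z$ and applying
$$Z_{\sigma0}=Z_\sigma^2,\qquad Z_{\sigma1}=2Z_\sigma-Z_\sigma^2.$$
Each $Z_\sigma$ is nondecreasing in $z$, and $\Pr[S_\sigma=0]=Z_\sigma(1-p)$.

**Lemma 4.5 (Speed of polarization).** *For every $z\in[0,1]$ and integer $b\ge1$, at least a $1-z-3e^{-b/8}$ fraction of the strings $\sigma\in\{0,1\}^{7b}$ satisfy $Z_\sigma(z)\le2^{-2^{b/4}}$.*

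*Proof.* Choose the bits of $\sigma$ one at a time. The current value $Z$ is a martingale. In expectation, one step multiplies $\sqrt{Z(1-Z)}$ by
$$\tfrac12\Big(\sqrt{Z(1+Z)}+\sqrt{(1-Z)(2-Z)}\Big)\le\tfrac{\sqrt3}{2},$$
by Cauchy–Schwarz. After $6b$ steps, $\mathbb E\sqrt{Z(1-Z)}\le\xi$, where $\xi=2^{-b-1}$. Markov's inequality gives
$$\Pr[\xi\le Z\le1-\xi]\le2^{-b/2},\qquad \Pr[Z>1-\xi]\le z+2^{-b}.$$

In the remaining case, $\log(1/Z)>b+1$. Each of the last $b$ steps either doubles this quantity or decreases it by at most one. If $j$ of them are doublings, its final value is at least $2^j(b+1-b)=2^j$. By Hoeffding's inequality, $j\ge b/4$ except with probability $e^{-b/8}$. Adding the failure probabilities proves the lemma. ∎

### 4.3 Undoing polarization with one call

**Lemma 4.6.** *For every $\sigma$ there are a map $\mathsf{Emb}_\sigma(y;\omega)$ and weights $c_\sigma(\omega)\in[-1,1]$ such that, for every real function $\varphi$,*
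$$\mathbb E\big[S_\sigma(-1)^{B_\sigma}\varphi(Y_\sigma)\big]=2^{|\sigma|}\,\mathbb E_\omega\Big[c_\sigma(\omega)\,\mathbb E_W\big[S(-1)^B\varphi(\mathsf{Emb}_\sigma(Y;\omega))\big]\Big].$$
*Here $\omega$ is a uniform string independent of $W$. The map is uniformly computable in time $\mathrm{poly}(n,2^{|\sigma|})$. The weights need not be efficiently computable.*

*Proof.* The empty string is immediate. For the inductive step, use the notation of Definition 4.3.

For $\sigma0$, write $S'\vee S''=S'+(1-S')S''$. The left side becomes
$$\mathbb E\big[\{(-1)^{B''}\}\,S'(-1)^{B'}\varphi(Y',Y'')\big]+\mathbb E\big[\{(1-S')(-1)^{B'}\}\,S''(-1)^{B''}\varphi(Y',Y'')\big].$$

For $\sigma1$, let $\beta$ be an independent uniform bit. Then
$$\varphi(Y',Y'',B'\oplus B'')=\mathbb E_\beta\big[(1+(-1)^{\beta+B'+B''})\,\varphi(Y',Y'',\beta)\big],$$
so the left side becomes
$$\mathbb E\big[\{S''(-1)^\beta\}\,S'(-1)^{B'}\varphi(Y',Y'',\beta)\big]+\mathbb E\big[\{S'\}\,S''(-1)^{B''}\varphi(Y',Y'',\beta)\big].$$

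In both cases, call the first half *active* in the first term and the second half active in the second term. The factor in braces lies in $[-1,1]$ and depends only on the inactive half and $\beta$. The argument of $\varphi$ is efficiently computable from $\beta$, the copies of $W$ in the inactive half, and the value $Y_\sigma$ of the active half.

Write the sum of the two terms as twice their average. Add to $\omega$ a bit selecting the active half, the copies of $W$ in the inactive half, and $\beta$. For each fixing of these, apply the induction hypothesis to the active half. The new weight is the old weight times the factor in braces. ∎

## 5 A generator with a two-call reduction

We now prove Theorem 2.

**Parameters.** Let $t=2^{7b}$, where $b$ is the least positive integer with
$$3e^{-b/8}\le\eta,\qquad 2^{b/4}\ge2n,\qquad e^{-t\eta^2/(2w^2)}+2^{-\eta t/4}\le2^{-2n}.$$
Then $t\le\mathrm{poly}(n)$, and $\eta t$ is a positive integer.

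Let $\Theta$ be the set of triples $\theta=(\theta_1,\theta_2,\theta_3)\in[0,w]\times[0,1]\times[0,w]$ of multiples of $\eta$ whose sum is at least $w+7\eta$. This set has polynomial size. Let $\theta^*$ be obtained from
$$\big(\mathrm H(Y),\ p,\ \mathrm H(W\mid Y,B)\big)$$
by rounding each entry down to a multiple of $\eta$. Since $\mathrm H(Y)+\mathrm H(B\mid Y)+\mathrm H(W\mid Y,B)=w$, Lemma 4.1 gives $\theta^*\in\Theta$.

**Construction 5.1.** For $\theta\in\Theta$, put $k_i=\max\{0,t(\theta_i-\eta)\}$. Let $\Lambda$ consist of the $k_2$ strings $\sigma\in\{0,1\}^{7b}$ with the smallest values of $Z_\sigma(1-\theta_2)$, with ties broken lexicographically. These values are rationals with denominator $(2J)^t$, so $\Lambda$ is computable in polynomial time.

The seed of $G^\theta$ consists of $t$ copies $W^t$ and binary matrices $K_1,K_3$ with $k_1,k_3$ rows. Its output is
$$\big(K_1,\ K_3,\ K_1Y^t,\ (B_\sigma)_{\sigma\in\Lambda},\ K_3W^t\big).$$
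Since $k_1+k_2+k_3\ge tw+4\eta t$, the output is longer than the seed.

**Lemma 5.2.** *Suppose $D$ has gap $\delta$ against $G^{\theta^*}$, and $\delta'=\delta-(t+2)2^{-2n}>0$. Given $\theta^*$, one can invert $g$ in polynomial time with probability at least $2^{-7}t^{-4}\delta'^2$, using one call to each of $D$ and $D^\dagger$.*

*Proof.* Replace the last three blocks of the output by uniform strings, from right to left.

Replacing $K_3W^t$ changes the distribution by at most $2^{-2n}$. This follows from Lemma 2.2 with $U=W$ and $U'=(Y,B)$, since the other blocks are functions of $Y^t$, $B^t$ and the matrices. Replacing $K_1Y^t$ at the end also changes it by at most $2^{-2n}$, by Lemma 2.2 with $U=Y$ and $U'$ empty.

Each of these two steps changes the mean of $D$ by at most $2\cdot2^{-2n}$. Hence replacing $(B_\sigma)_{\sigma\in\Lambda}$ changes it by at least $\delta-4\cdot2^{-2n}$. In particular, $\Lambda$ is nonempty.

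For $\sigma\in\Lambda$, define a predictor $P_\sigma$ with input $Y_\sigma$. By Lemma 4.4, it can compute $Y^t$ and the bits $B_\tau$ with $\tau<\sigma$. It samples $K_1$, $K_3$, a uniform last block, and uniform bits $\beta_\tau$ for the positions $\tau\ge\sigma$ in $\Lambda$. It runs $D$ once on the resulting string and multiplies the answer by $(-1)^{\beta_\sigma}$. Lemma 2.3 gives
$$\sum_{\sigma\in\Lambda}\big|\mathbb E[(-1)^{B_\sigma}\bar P_\sigma(Y_\sigma)]\big|\ge\delta-4\cdot2^{-2n}.$$

Since $\theta_2^*\le p$, Lemma 4.5 and monotonicity show that $\Pr[S_\sigma=0]\le2^{-2n}$ for all $\sigma\in\Lambda$. Also $|\Lambda|\le t-\eta t\le t-2$. Inserting the factors $S_\sigma$ therefore leaves the sum at least $\delta'$. By Lemma 4.6, for uniform $\sigma\in\Lambda$ and uniform $\omega$,
$$\mathbb E_{\sigma,\omega}\Big|\mathbb E_W\big[S(-1)^B\bar P_\sigma(\mathsf{Emb}_\sigma(Y;\omega))\big]\Big|\ \ge\ \delta'/t^2 .$$

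The inverter samples $\sigma$ and $\omega$, and applies Lemma 4.2 to the circuit $y\mapsto P_\sigma(\mathsf{Emb}_\sigma(y;\omega))$. This circuit contains one call to $D$. Jensen's inequality gives the stated success probability. ∎

*Proof of Theorem 2.* Let $s$ be the sum of the seed lengths of the generators $G^\theta$ over $\theta\in\Theta$. Stretch each $G^\theta$ to $2s$ bits in the usual way: apply it repeatedly, each time emitting one bit and keeping a new seed. Let $G_n$ be the XOR of these stretched generators on independent seeds.

Suppose $D$ has gap $\delta\ge2^{-n}$ against $G_n$. Sampling the seeds for all $\theta\ne\theta^*$ gives a distinguisher with the same gap against the stretched $G^{\theta^*}$. Next, place a challenge at a uniformly chosen one of the $2s$ iterations, and use uniform bits for the earlier outputs. By telescoping, this gives gap $\delta/(2s)$ against $G^{\theta^*}$, still with one call to $D$.

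The algorithm $\mathsf{Inv}$ guesses $\theta^*$ and applies Lemma 5.2. For large $n$, it succeeds with probability at least
$$\frac{1}{2^7\,|\Theta|\,t^4}\Big(\frac{\delta}{2s}-(t+2)2^{-2n}\Big)^2\ \ge\ \frac{\delta^2}{\mathrm{poly}(n)}.\qquad∎$$

## 6 Restricted circuit classes

### 6.1 Expanding a short table

**Lemma 6.1.** *For every constant integer $r\ge1$ and large $m$, there are $\mathbb F_2$-affine maps $\Gamma_1,\dots,\Gamma_Q\colon\{0,1\}^m\to\{0,1\}^\ell$, constructible in polynomial time, with $Q\le2m^3$ and $2^\ell\le m^{8r}$, such that the following holds. For a uniform table $T\colon\{0,1\}^\ell\to\{\pm1\}$, the function*
$$F_T(u)=\prod_{j=1}^QT(\Gamma_j(u))$$
*is $m^r$-wise independent.*

*Proof.* We use [GUV09, Theorem 3.3]. Let $E$ be irreducible of degree $m$ over $\mathbb F_Q$. Give each polynomial $u$ of degree less than $m$ the $Q$ neighbors
$$\Gamma_y(u)=\big(y,\ u(y),\ (u^h\bmod E)(y),\ \dots,\ (u^{h^{r-1}}\bmod E)(y)\big),\qquad y\in\mathbb F_Q.$$
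The theorem states that every set $A$ of at most $h^r$ polynomials has at least $(Q-(m-1)(h-1)r)|A|$ neighbors.

Take powers of two $h\in[m,2m)$ and $Q\in[m^3,2m^3)$, and restrict to polynomials with binary coefficients. The maps are affine because $h$ is a power of the characteristic. Their range has size $Q^{r+1}\le m^{8r}$.

For $m>4r$, each nonempty $A$ of size at most $m^r$ has more than $Q|A|/2$ neighbors. Some neighbor therefore occurs exactly once, and $\mathbb E\prod_{u\in A}F_T(u)=0$. This proves the independence. ∎

### 6.2 The worst-case speedup

*Proof of Theorem 4.* Item 2 with $\varepsilon=1/2$ implies Item 1, since $\mathbb E[\mathsf{adv}^2]\ge\mathbb E[\mathsf{adv}]^2$.

For the converse, let $f\in\mathfrak C_k$ have $n$ inputs. We may assume that $\varepsilon<1$ is rational. Put $m=\lceil n^{\varepsilon/2}\rceil$, and apply Lemma 6.1 with a constant $r$ chosen below.

Let $\mathbb F$ be a field of size $2^{\lceil\log n\rceil}$, and regard $[n]$ as a subset of $\mathbb F$. Read each $i\in\{0,1\}^\ell$ as the coefficient vector of a polynomial $p_i$ over $\mathbb F$ of degree less than $e=\lceil\ell/\log|\mathbb F|\rceil=O(1)$. For $z\in\{0,1\}^{[n]\times\mathbb F}$, define the Nisan–Wigderson table
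$$T_z(i)=f\big(z_{1,p_i(1)},\dots,z_{n,p_i(n)}\big).$$

The function $F_{T_z}$ is an XOR of $Q$ copies of $f$. Each input to each copy depends on $\log|\mathbb F|$ affine forms in $u$, and so is a DNF with at most $2n$ terms in these forms. This is a constant-depth circuit with $O(m^3n^2)$ gates, *whatever the value of $r$*. By closure, $F_{T_z}\in\mathfrak C_{k'}$, where $k'$ depends only on $k$ and $\varepsilon$.

Take the learner for $\mathfrak C_{k'}$, which makes $q(m)$ queries, and now choose $r$ so that $m^r\ge2(q+2)$. Let $D(T)=\mathsf{Test}^{F_T}$. This is a polynomial-size quantum circuit whose input is the whole table. By Lemmas 2.1, 2.4 and 6.1, for every $z$,
$$\mathbb E\,D(T_z)-\mathbb E\,D(\mathcal U)\ge4\cdot2^{-m}.$$

The new learner chooses $i$ uniformly. It fixes the bits of $z$ at random outside the positions $(a,p_i(a))$, which are reserved for the input $x$. Thus $T_z(i)=f(x)$. Every other entry of $T_z$ depends on fewer than $e$ bits of $x$, since distinct polynomials agree in fewer than $e$ places. The learner tabulates these entries using at most $2^{\ell+e}$ non-adaptive classical queries.

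On input $x$, the hypothesis fills the entries before $i$ from these tables, fills the others with uniform signs $\beta$, and outputs $\beta_i$ times the answer of $D$. By Lemma 2.3, the expected advantage is at least $2\cdot2^{-m-\ell}$. This exceeds $2^{-n^\varepsilon}$ for large $n$. ∎

### 6.3 Hardness for depth-five circuits

*Proof of Theorem 5.* Put $e=\lceil2/\varepsilon\rceil$, and let $\lambda$ be the least power of two with $\lambda\ge n^e$. We may take $c$ to be an integer. Choose a constant $\rho$ large enough that
$$k=2e\rho+4\quad\text{and}\quad r=ck+1\quad\text{satisfy}\quad e\rho^2\ge8r .$$

Split the output of $H_\lambda$ into blocks $H^1,\dots,H^\lambda$ of length $\lambda$. For $z\in\{0,1\}^\lambda$ and $a_1,\dots,a_{\rho^2}\in[\lambda]$, let $T_z(a_1,\dots,a_{\rho^2})$ be the first bit of
$$H^{a_{\rho^2}}(\cdots H^{a_1}(z)\cdots).$$
This table has polynomial length $\lambda^{\rho^2}\ge n^{8r}$. Define $F_{T_z}$ by Lemma 6.1 with $m=n$, padding the addresses with zeros.

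*Hardness.* A hybrid argument over the polynomially many applications of $H_\lambda$ shows that polynomial-size quantum circuits distinguish $T_z$ from a uniform table with gap at most $\mathrm{poly}(n)\,2^{-n^2}$. Suppose a learner with $q\le n^{ck}$ queries beats Fourier sampling on every $F_{T_z}$. Since $n^r\ge2(q+2)$, Lemmas 2.1, 2.4 and 6.1 give gap at least $2^{-n}$, a contradiction.

*Circuit size.* Trace a table entry backwards through the $\rho^2$ applications of $H_\lambda$. This gives a $\Delta$-ary tree of constant size. The entry is a fixed function of constantly many *basic bits*: the seed bits at the leaves, and the bits describing the predicates at the internal nodes.

The position in $[\lambda]$ of a child is determined by the position of its parent and one symbol $a_i$. The same data determine the parent's predicate. Hence each basic bit is computed by a width-$\lambda$ branching program that reads $a_{\rho^2},\dots,a_1$ in order.

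Cut this program into $\rho$ segments of $\rho$ symbols. There are at most $\lambda^\rho$ sequences of states at the ends of the segments. The program accepts exactly when, for each such sequence ending in rejection, some segment fails to make the prescribed transition. At the address $\Gamma_j(u)$, each failure depends on $\rho\log\lambda$ affine forms in $u$, so it is a DNF with at most $\lambda^\rho$ terms in these forms. Each basic bit thus has an AND–OR–AND–XOR circuit of size $O(\lambda^{2\rho})$.

Write the table entry as an $\mathbb F_2$-polynomial in the basic bits. Merge its monomials with the top AND gates, and merge its sum with the XOR over $j$. The result has depth five and size $O(n^3\lambda^{2\rho})\le n^k$ for large $n$. ∎

## 7 The classical analogue fails

*Proof of Theorem 3.* Measure the size of an oracle circuit by its description length. A circuit of size $s$ then makes at most $s$ queries, each of length at most $s$.

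The oracle consists of independent uniform permutations $\pi_n$ of $\{0,1\}^n$ and a $\pm1$-valued function $\mathcal O$, generated in order of query length. A well-formed query to $\mathcal O$ is a triple $(1^s,E,x)$, where $E$ is a labelled sample and $x$ is an input of matching length. Let $C$ be the first oracle circuit of size at most $s$ consistent with $E$, or the constant $1$ if there is none. It depends only on shorter queries.

If the query has length $\ell$, then $\mathcal O$ equals $C(x)$ times an independent sign of mean $\beta(\ell)=\ell^{-\log\ell}$. Other queries receive uniform signs. We show that both claims hold with probability one.

*Learning.* For a target $f$ of size $s=n^k$, draw a sample $E$ of $10(s+n)$ examples and output $x\mapsto\mathcal O(1^s,E,x)$. By a union bound over circuits, $C$ has error at most $1/10$, except with probability $2^{-n}$ over the sample.

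Fix descriptions of $f$ and $E$, and condition on the permutations and all shorter queries. The correlation of the hypothesis with $f$ is an average of $2^n$ independent signs, with mean $\beta(\ell)\,\mathbb E_x[C(x)f(x)]$. It deviates from this mean by more than $2^{-n/4}$ with probability at most $2\exp(-2^{n/2}/2)$. There are only $2^{\mathrm{poly}(n)}$ pairs $(f,E)$. By Borel–Cantelli, almost surely no such deviation occurs for large $n$. The advantage is then at least $0.4\,\beta(\ell)-2^{-n/4}=n^{-O(\log n)}$.

*One-wayness.* By averaging, it suffices to consider deterministic circuits. Fix one of size $u=n^c$, and let $\mu$ be the fraction of points on which it inverts $\pi_n$. Condition on the other permutations and on the values of $\mathcal O$ at lengths at most $n$. These are independent of $\pi_n$. The moment $\mathbb E[\mu^u]$ is the probability that $u$ runs on independent challenges all succeed.

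Given $\pi_n$ and all earlier values, each remaining value of $\mathcal O$ takes either sign with probability at most $(1+\beta(n))/2$. A joint transcript of the runs involves at most $u^2$ such values. Its probability is therefore at most $(1+\beta(n))^{u^2}\le2$ times what it would be if these values were uniform and independent of $\pi_n$.

In that modified experiment, sample $\pi_n$ lazily, counting each run's answer as a query. At most $2u^2$ values are ever revealed. Given the earlier runs, the next challenge is among the revealed values with probability at most $2u^2/2^n$. Otherwise, each new query hits it with probability at most $2/2^n$. Hence each run succeeds with conditional probability at most $4u^2/2^n$, and
$$\mathbb E[\mu^u]\le2(4u^2/2^n)^u.$$
Markov's inequality gives $\Pr[\mu\ge16u^2/2^n]\le2\cdot4^{-u}$. A union bound over the at most $2^{u+1}$ circuits, followed by Borel–Cantelli for each $c$, completes the proof. ∎

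## A On learning a random function

The following bound is a routine use of the polynomial method. It matches the scale of approximate oracle interrogation [vD98].

**Lemma A.1.** *For a uniformly random $f$, every $q$-query quantum learner satisfies $\mathbb E[\mathsf{adv}^2]\le(q+1)/2^n$.*

*Proof.* Let $P$ be a polynomial of degree at most $q$ in the signs $f(x)$, and let $L=\sum_xa_xf(x)$ with real $a_x$. For $A\subseteq\{0,1\}^n$,
$$\widehat{LP}(A)=\sum_{x\in A}a_x\widehat P(A\setminus\{x\})+\sum_{x\notin A}a_x\widehat P(A\cup\{x\}).$$

The first sum vanishes unless $|A|\le q+1$, so its squared modulus is at most $(q+1)\sum_{x\in A}a_x^2|\widehat P(A\setminus\{x\})|^2$. The squared modulus of the second is at most $\|a\|_2^2\sum_{x\notin A}|\widehat P(A\cup\{x\})|^2$. Summing over $A$ and using Parseval's identity gives
$$\mathbb E|LP|^2\le2(2q+1)\,\|a\|_2^2\,\mathbb E|P|^2 .$$

Each final amplitude of the learner is such a polynomial $P$ [BBC+01]. The corresponding basis state specifies a hypothesis $h$, whose advantage is $L$ with $a_x=\bar h(x)/2^{n+1}$. Here $\|a\|_2^2\le2^{-n}/4$. Summing over all basis states gives $\mathbb E[\mathsf{adv}^2]\le(q+\tfrac12)/2^n$. ∎
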